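# Exact Convergence Limits of Subsampling Oracles on Random Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an algorithm can converge when it sees only part of the gradient. The objective is a quadratic whose Hessian is a shifted Gaussian symmetric matrix, and the domain is an $\ell_1$ ball containing its minimizer. Let $\kappa$ be the limiting condition number and $q$ the corresponding contraction factor of conjugate gradient. We prove three results in the limit of large dimension $d$. If each iteration reveals a uniformly random fraction $\eta$ of the gradient coordinates, the optimal contraction factor is exactly $1-\eta(1-q)$. If each iteration may instead take $\eta d$ arbitrary linear measurements of the Hessian, no strategy does better than reading gradient coordinates cyclically. If measurements are chosen one at a time, the optimal contraction per $d$ measurements is $e^{-R}$, where $(e^R-1)/R=1/q$. This exponent exceeds that of conjugate gradient by a factor between one and two.

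The lower bounds allow randomization, exact real answers and unlimited memory. They also imply that relative accuracy $\epsilon$ on quadratics requires $\Omega(d\sqrt\kappa\log(1/\epsilon))$ gradient coordinates, function values or other linear measurements in the worst case, when $\kappa\ge16$, $\epsilon\le c/\kappa$ and $d\ge\epsilon^{-C}$ for absolute constants $c,C$.

## 1. Introduction

Consider the constrained least squares, or Lasso, problem written in terms of its Gram matrix,

$$
\underset{x\in\mathcal M}{\text{minimize}}\quad f(x)=\langle x,Hx\rangle-2\langle b,x\rangle, \tag{OPT}
$$

where $\mathcal M\subset\mathbb R^d$ is an $\ell_1$ ball. A Frank-Wolfe (FW) iteration reads all $d$ coordinates of $\nabla f$ to select an atom. Kerdreux, Pedregosa and d'Aspremont (2018) analyzed variants that read only a random fraction $\eta$ of them. Their rates lose a factor $\eta$ for FW and $\eta^2$ for away-step FW, so they predict no saving in the total number of coordinates read. Their experiments nevertheless show savings.

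This raises a question about the oracle itself. What is the best convergence rate that a fraction $\eta$ of the gradient can support, whatever the algorithm? And how much more can be gained by choosing the coordinates adaptively, or by replacing them with other scalar probes of the data?

We answer both questions for the following instance. Fix $\kappa>1$ and a known unit vector $b$, and set

$$
q=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad H=(1+q)I-\sqrt q\,W,\qquad \mathcal M=\Big\{x:\|x\|_1\le2\sqrt{d/(1-q)}\Big\}. \tag{1}
$$

Here $W$ is drawn from the Gaussian orthogonal ensemble: it is symmetric, and $\langle G,W\rangle\sim\mathcal N(0,2\|G\|_F^2/d)$ for every symmetric $G$. As $d\to\infty$, the condition number of $H$ tends to $\kappa$ and $\min_{\mathcal M}f$ tends to $-1$. Conjugate gradient (CG) with full gradients reduces the objective error by an asymptotic factor $q$ per iteration.

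**Outline and main contribution.** We show that, on (1), the optimal error is given by a scalar recursion. The recursion depends on the sampling rule only through the time a coordinate waits until it is next read.

- §2 derives the recursion for any sampling schedule independent of $W$, together with an algorithm that attains it.
- §3 shows that arbitrary adaptive linear measurements do no better than the cyclic schedule. This is the main result.
- §4 deduces finite-dimensional lower bounds for quadratic minimization, for the Lasso, and for the FW oracle on the spectrahedron.

The resulting optimal exponents are as follows.

| Access to the data | Decay exponent per $d$ numbers read | Ratio to CG as $\kappa\to\infty$ |
|---|---|---|
| Full gradients | $\log(1/q)$ | $1$ |
| Uniform subsampling at rate $\eta$ | $-\eta^{-1}\log(1-\eta(1-q))$ | $1$ |
| Arbitrary measurements in batches of $d/n$ | $R_n$, with $\frac1n\sum_{j=1}^ne^{jR_n/n}=1/q$ | $2n/(n+1)$ |
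| Arbitrary measurements, one at a time | $R$, with $(e^R-1)/R=1/q$ | $2$ |

These values concern instance (1), with $d\to\infty$ taken before the number of iterations grows. The minimizer of (1) is dense, and the matching algorithm is a coordinate method with momentum rather than a FW method. Larger gains remain possible on problems with more structure, such as a very sparse solution.

### 1.1. Related work

With full gradients, the optimality of Krylov methods among deterministic algorithms is classical (Nemirovski, 1992). Lower bounds for randomized matrix-vector algorithms were developed by Simchowitz et al. (2018), Braverman et al. (2020), Chewi et al. (2023) and Dereziński et al. (2026). Optimal full-gradient methods on random instances are studied by Pedregosa and Scieur (2020) and Celentano et al. (2020). These results do not settle the cost of subsampling, since $d$ coordinates read at $d$ different points cannot be simulated by one matrix-vector product.

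For coordinate methods, Arjevani and Shamir (2016) and Hannah et al. (2019) prove lower bounds under restrictions on the form of the updates. Rashtchian et al. (2020) study vector-matrix-vector queries, and Kacham and Woodruff (2023) bound the number of rounds of linear measurements needed for low-rank recovery. Recent lower bounds for other oracles include Pokutta (2026) for linear minimization and Vempala (2026) for membership. To our knowledge, no bound of order $d\sqrt\kappa$ was known for unrestricted randomized algorithms on quadratics, even when only gradient coordinates are read.

Sampling can give large savings when the diagonal of $H$ is much smaller than its norm (Nesterov, 2012; Lee and Sidford, 2013), or in simplex geometry (Carmon et al., 2024). Our bounds limit what can be guaranteed from the condition number alone.

A factor two in favor of cyclic updates is known for particular methods on structured matrices (Young, 1954; Gürbüzbalaban et al., 2017). Our algorithm is a linear message-passing iteration with partial updates, close to those of Çakmak et al. (2022) and Rossetti et al. (2024). We analyze it by the conditioning method of Bolthausen (2014). The main new ingredient is the converse. It borrows from free probability the picture of $W$ as a creation operator plus its adjoint, and adapts that picture to arbitrary adaptive measurements.

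**Notation.** We write $h(x)=f(x)-\min_{\mathcal M}f$, $[d]=\{1,\dots,d\}$,

$$
\varphi(u)=\frac{qu}{1+qu},\qquad c_q=\frac{q^4(1-q)}8 .
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Algorithms are measurable, may be randomized, know $q$ and $b$, and have a fixed query budget. The lower bounds allow infeasible queries and outputs.

*Optimal error.* We call $\mathcal E$ the optimal error of a class of algorithms if two conditions hold for every $\alpha>0$ as $d\to\infty$. First, the probability that the output satisfies $h(x)\le\mathcal E-\alpha$ tends to zero, uniformly over the class. Second, some algorithm in the class returns $x\in\mathcal M$ with $h(x)\le\mathcal E+\alpha$ with probability tending to one.

## 2. Scheduled Subsampling

A *schedule* is a sequence of sets $\mathcal I_1,\dots,\mathcal I_T\subseteq[d]$ of size $p=\lceil\eta d\rceil$, independent of $W$. In round $t$, a *scheduled algorithm* chooses any point and reads the coordinates in $\mathcal I_t$ of the gradient there. It may know the whole schedule in advance.

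**Waiting times.** Pick a coordinate uniformly from $[d]$. Let $\nu_t$ be the first round after $t$ in which it is sampled, with $\nu_t=T+1$ if there is none. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over this choice of coordinate. Define, backwards in time,

$$
\varepsilon_t=1\quad(t>T),\qquad \varepsilon_t=\varphi\big(\mathbf E\,\varepsilon_{\nu_t}\big)\quad(t=T,\dots,0). \tag{2}
$$

Put $\gamma_t=1-\varepsilon_t$ and $\pi_{l,t}=\mathbf P(\nu_l=t)$. Let $D_t$ be the projection onto the coordinates in $\mathcal I_t$.

> **Algorithm 1: Subsampled momentum**
>
> Set $x_0=\Delta_0=\gamma_0b$ and $z_0=0$. For $t=1,\dots,T$:
>
> 1. Read $D_t\nabla f(x_{t-1})$.
> 2. $\Delta_t=\gamma_tD_t\big[(1+q)x_{t-1}-b-\tfrac12\nabla f(x_{t-1})-z_{t-1}\big]$.
> 3. $x_t=x_{t-1}+\Delta_t$.
> 4. $z_t=z_{t-1}+\Delta_t/\gamma_t+q\gamma_t\sum_{l<t}\pi_{l,t}\Delta_l$.
>
> Return $x_T$.

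**Relation to classical methods.** Suppose the schedule cycles through $n=1/\eta$ equal blocks, and replace each $\gamma_t$ by its long-horizon limit $1$. For $t>n$ the update becomes

$$
\Delta_t=-\tfrac12D_t\nabla f(x_{t-1})+q\eta\,\Delta_{t-n}.
$$

At $\eta=1$ this is Polyak's heavy ball method. As $\eta\to0$ the momentum term vanishes. Since $H_{ii}\approx1+q$, what remains is successive over-relaxation with Young's parameter $1+q$.

### 2.1. Analysis

**Theorem 2.1.** *Fix $\kappa>1$, $\eta\in(0,1]$ and $T\ge1$. For any schedule, the optimal error of scheduled algorithms on (1) is the number $\varepsilon_0$ defined by (2). Algorithm 1 attains it.*

**Proof.** See Appendix C. ∎

For independent uniform samples the waiting time is geometric, and the recursion simplifies.

**Corollary 2.2.** *In Theorem 2.1, let the $\mathcal I_t$ be independent and uniform. The optimal error is $\varphi(u_T)$, where $u_0=1$ and $u_t=(1-\eta)u_{t-1}+\eta\varphi(u_{t-1})$. Moreover,*

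$$
\tfrac12q(1-q)\big(1-\eta(1-q)\big)^T\le\varphi(u_T)\le\big(1-\eta(1-q)\big)^T .
$$

**Proof.** See Appendix C. ∎

Uniform subsampling therefore multiplies the best asymptotic progress per iteration, $1-q$, by exactly $\eta$. For $\eta<1$ we have $1-\eta(1-q)>q^\eta$. Per coordinate read, it is thus strictly slower on (1) than using full gradients.

## 3. Adaptive Subsampling

We now let the algorithm choose what it reads. A *linear measurement* returns the exact value of $\langle G,H\rangle$ for a symmetric matrix $G$ chosen by the algorithm. Examples are gradient coordinates, directional derivatives, function values, and the curvature needed for an exact line search.

A *batched algorithm* works in $T$ rounds. In each round it chooses $p=\lceil\eta d\rceil$ measurements using the answers from earlier rounds. A *fully adaptive algorithm* chooses each measurement using all previous answers. Randomized FW and its away-step variant, line searches included, are fully adaptive algorithms.

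The *cyclic schedule* is $\mathcal I_t=\{(t-1)p+1,\dots,tp\}$ modulo $d$. Its waiting time converges in law to $\tau=\lceil U/\eta\rceil$, with $U$ uniform on $(0,1]$.

### 3.1. Analysis

**Theorem 3.1.** *Fix $\kappa>1$, $\eta\in(0,1]$ and $T\ge1$. The optimal error of batched algorithms on (1) is $\mathcal E_T$, where*

$$
\mathcal E_t=1\quad(t<0),\qquad \mathcal E_t=\varphi(\mathbf E\,\mathcal E_{t-\tau})\quad(t\ge0).
$$

*Algorithm 1 with the cyclic schedule attains it. If $\theta\in(0,1)$ solves $q\,\mathbf E\,\theta^{-\tau}=1$, then $c_q\theta^T\le\mathcal E_T\le\theta^T$.*

**Theorem 3.2.** *Fix $\kappa>1$ and $k,\alpha>0$, and let $R>0$ solve $(e^R-1)/R=1/q$. On (1), every fully adaptive algorithm with at most $kd$ measurements satisfies*

$$
h(x)\ge c_qe^{-Rk}-\alpha
$$

*with probability tending to one as $d\to\infty$. Conversely, for a small enough fixed $\eta$, cyclic Algorithm 1 reads at most $kd$ gradient coordinates and reaches $h(x)\le e^{-Rk}+\alpha$ with probability tending to one.*

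**Proof.** See Appendix C. ∎

**Proof sketch.** The lower bound has three parts.

The *first part* extracts from arbitrary measurements a short list of directions on which the algorithm has spent appreciable effort. The revealed part of $W$ is negligible on directions not yet listed.

The *second part* shows that measuring $W$ on listed directions produces vectors nearly orthogonal to everything listed before. A vector $v$ can make $\langle v,Wv\rangle$ large only by aligning its later components with the measured images of its earlier ones.

The *third part* is a dimension count. The image of a new direction has $d$ coordinates, so $j$ measurements reveal at most a fraction $j/d$ of it. We show that this bound holds for all components of $v$ at once. The cyclic schedule meets it with equality, and combining the three parts gives (2). ∎

**Comparison with full-gradient rates.** Since $e^{R/2}<(e^R-1)/R<e^R$,

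$$
\log(1/q)<R<2\log(1/q).
$$

Subsampling in a well-chosen order therefore improves on the exponent of every full-gradient algorithm on (1), at every condition number. No use of scalar measurements doubles that exponent.

## 4. Applications

The lower bounds have polynomial error terms, so $\kappa$ and the accuracy may depend on $d$. The following corollaries concern fully adaptive algorithms and are proved in Appendix C.

### 4.1. Quadratic minimization

**Corollary 4.1.** *Let $\kappa\ge16$, $0<\epsilon\le c/\kappa$ and $d\ge\epsilon^{-C}$. Suppose that, for every $H\succ0$ of condition number at most $\kappa$, an algorithm returns $x$ with $h(x)\le\epsilon h(0)$ with probability at least $1/2$. Then it needs at least*

$$
c\,d\sqrt\kappa\,\log(1/\epsilon)
$$

*linear measurements. This holds on $\mathbb R^d$ and on an $\ell_1$ ball of suitable radius.*

A gradient of a quadratic costs $d$ coordinates or $2d$ function values. CG thus matches this bound on $\mathbb R^d$ up to a constant, for both coordinate methods and derivative-free methods.

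### 4.2. Lasso problem

FW guarantees are usually stated with the curvature constant, which for (OPT) is $C_f=2\sup_{x,y\in\mathcal M}\langle y-x,H(y-x)\rangle$.

**Corollary 4.2.** *Let $d\ge C$ and $d\le m\le d^{1+c}$. For a suitable $\kappa$ in (1), every algorithm with $m$ linear measurements satisfies $h(x)\ge c\,C_f\,d/m^2$ with probability at least $1-Cd^{-1/10}$.*

### 4.3. Spectral oracle

On the spectrahedron, the atoms are the matrices $vv^\top$ with $\|v\|=1$, and the FW oracle computes an extreme eigenvector of the gradient. Scoring one atom is a linear measurement of that gradient, which we take to be $-W$.

**Corollary 4.3.** *Let $0<\epsilon\le c$ and $d\ge\epsilon^{-C}$. Finding a unit vector $v$ with $\langle v,Wv\rangle\ge\lambda_{\max}(W)-\epsilon$ with probability at least $1/2$ requires at least $c\,d/\sqrt\epsilon$ linear measurements of $W$.*

The Lanczos method matches this up to a factor $O(\log d)$ (Kuczyński and Woźniakowski, 1992).

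## 5. Conclusion and future work

On large random quadratics of the form (1), the value of a subsampling oracle is determined by its waiting times. Uniform sampling loses to full gradients, cyclic sampling gains a factor below two, and general linear measurements gain nothing further.

Three questions remain open. We do not know whether the gain over CG can be achieved for every Hessian of a given condition number. Our finite-dimensional bounds need $d$ to be a large power of $\kappa$, whereas one might expect a bound of order $d\sqrt\kappa$ up to $\kappa\approx d^2$. Finally, an exact formula for sparse solutions would have to account for the cost of finding the support.

---

# Supplementary material

**Appendix notations.** We condition on the schedule and on the random seed, so the algorithm is deterministic. The symbols $\mathcal P$ and $\mathbb E$ refer to the remaining Gaussian randomness. We write $\mathbf 1_i$ for the $i$-th coordinate vector and $z\odot u=(zu^\top+uz^\top)/\sqrt2$, so that

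$$
\langle z\odot u,\,z'\odot u'\rangle=\langle z,z'\rangle\langle u,u'\rangle+\langle z,u'\rangle\langle u,z'\rangle. \tag{3}
$$

## Appendix A. Proof of the lower bound

**A common setting.** The algorithm makes $Tp$ measurements, grouped in $T$ blocks of size $p\le d$. For a fully adaptive algorithm the blocks serve only the analysis. With $i$ uniform on $[d]$, define $\nu_t$ as follows:

- for scheduled algorithms, as in §2;
- for batched algorithms, $\nu_t=t+\lceil i/p\rceil$;
- for fully adaptive algorithms, $\nu_t=t+\lceil i/p\rceil-1$.

Throughout this appendix we assume $T^2\le d^{1/11}$ and set

$$
\delta=d^{-1/4},\qquad J=1+\lceil2\log_2d\rceil,\qquad \xi=T^2Jd^{-1/5}.
$$

**Orthogonalized measurements.** Measuring $H$ is equivalent to measuring $W$. Apply Gram–Schmidt to the query matrices to obtain orthonormal matrices $G_s$, with $G_s=0$ for a redundant query. Put

$$
g_s=\sqrt{d/2}\,\langle G_s,W\rangle,\qquad A_s=\sqrt{2/d}\,G_s,\qquad \Sigma_s=\sum_{r\le s}A_r^2,\qquad \widehat W=\sum_{s\le Tp}g_sA_s .
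$$

When $G_s=0$, let $g_s$ be an independent standard Gaussian instead. Let $\mathcal F_s$ be generated by $g_1,\dots,g_s$. Then $G_s$ is $\mathcal F_{s-1}$-measurable.

Orthogonal components of an isotropic Gaussian are independent. By induction, $g_s$ is standard Gaussian given $\mathcal F_{s-1}$. Likewise, given $\mathcal F_{Tp}$, the matrix $W-\widehat W$ is centered Gaussian with covariance at most that of $W$.

For any unit vector $e$ and any $z$, Bessel's inequality gives, on every sample path,

$$
\sum_s\langle z,A_se\rangle^2\le\frac2d\|z\|^2,\qquad\text{and hence}\qquad\sum_s\|A_se\|^2\le2 . \tag{4}
$$

**Listed directions.** We build an orthonormal list starting from $e_1=b$. At step $s$, after $G_s$ is chosen and before $g_s$ is revealed, we extend it as follows. While there is a unit vector $e$ orthogonal to the list with $\langle e,\Sigma_se\rangle>\delta$, append one, chosen measurably. For a scheduled algorithm, we also extend the list at the start of each block so that its span contains the query point of that block.

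Let $P_s$ be the projection onto the span of the list at step $s$, with $P_0=bb^\top$. Then $P_s$ is $\mathcal F_{s-1}$-measurable and

$$
(I-P_s)\Sigma_s(I-P_s)\preceq\delta I . \tag{5}
$$

Since $\operatorname{tr}\Sigma_{Tp}\le2T$, the list has at most $1+T+2T/\delta$ elements, hence at most $K=\lfloor4T/\delta\rfloor$.

For $0\le t<T$, set $\Pi_t=P_{tp}$ in the fully adaptive case and $\Pi_t=P_{(t+1)p}$ in the other two cases. In all cases $\Pi_t$ is $\mathcal F_{tp}$-measurable. Set also $\Pi_{-1}=0$ and $\Pi_T=I$. For a unit vector $v$, define

$$
a_t=\|(\Pi_t-\Pi_{t-1})v\|^2\qquad(0\le t\le T).
$$

These numbers sum to one, and $a_0\ge\langle b,v\rangle^2$.

**Structure of the proof.** Lemma 1 collects facts about the instance. Lemmas 2, 3 and 4 are the three parts of the sketch in §3.1. Proposition 5 combines them into a bound on $\langle v,Wv\rangle$, and Proposition 6 turns that into a bound on the error.

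### A.1. Lemmas

**Lemma 1.** *Let $d\ge(1-q)^{-16}$. With probability at least $1-Cd^{-1/4}$:*

1. $\frac12(1-\sqrt q)^2I\preceq H\preceq2(1+\sqrt q)^2I$;
2. *the minima of $f$ over $\mathcal M$ and over $\mathbb R^d$ are within $C(1-q)^{-3}d^{-1/4}$ of $-1$;*
3. $\lambda_{\max}(W)\ge2-d^{-1/4}$.

**Proof.** The first claim follows from $\mathcal P(\|W\|>2+u)\le2e^{-du^2/4}$ (Davidson and Szarek, 2001), with $u=(1-\sqrt q)^2/2$.

In the Lanczos basis starting at $b$, the matrix $W$ is tridiagonal. Its diagonal entries are $\mathcal N(0,2/d)$, and its $j$-th off-diagonal entry is distributed as $\chi_{d-j}/\sqrt d$ (Dumitriu and Edelman, 2002). In this basis, let $W^\circ$ be the tridiagonal matrix with zero diagonal and unit off-diagonal. The $j$-th column of $W-W^\circ$ has expected $\ell_1$ norm at most $3\sqrt{2/d}+2j/d$.

Let $x^\circ$ have coordinates $q^{(j-1)/2}$ in this basis. Then $\langle b,x^\circ\rangle=1$ and $\|x^\circ\|^2\le1/(1-q)$, so $x^\circ\in\mathcal M$. The vector $((1+q)I-\sqrt qW^\circ)x^\circ-b$ vanishes except in its last coordinate, which is $q^{(d+1)/2}$. Hence

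$$
\mathbb E\|Hx^\circ-b\|\le C(1-q)^{-2}d^{-1/2}.
$$

By Markov's inequality, this residual is at most $(1-q)^{-2}d^{-1/4}$ with the required probability. The second claim now follows from the first and from

$$
f(x^\circ)=-1+\langle x^\circ,Hx^\circ-b\rangle,\qquad f(x^\circ)-\min_{\mathbb R^d}f\le\frac{\|Hx^\circ-b\|^2}{\lambda_{\min}(H)} .
$$

For the third claim, take the unit vector $v$ that is constant on the first $\lceil\sqrt d\rceil$ Lanczos coordinates and zero elsewhere. Then $\mathbb E|\langle v,Wv\rangle-2|\le Cd^{-1/2}$, and Markov's inequality applies again. ∎

The next lemma shows that unlisted directions can be ignored.

**Lemma 2.** *On every sample path and for every $u$,*

$$
\sum_s\|A_s(I-P_s)u\|^2\le J^2\delta\|u\|^2. \tag{6}
$$

*With probability at least $1-1/d$, the matrix $Z=\sum_sg_s(I-P_s)A_s(I-P_s)$ satisfies $\lambda_{\max}(Z)\le2J\sqrt{\delta\log d}$.*

**Proof.** We use the dyadic argument of Rademacher and Menshov. Complete the final list to an orthonormal basis. For a dyadic interval $\mathcal D$ of indices, let $u_{\mathcal D}$ be the corresponding component of $u$.

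Each $(I-P_s)u$ is a sum of at most $J$ components $u_{\mathcal D}$, all of whose indices are unlisted at step $s$. For fixed $\mathcal D$, apply (5) at the last step at which all of its indices are unlisted. The sum of $\|A_su_{\mathcal D}\|^2$ up to that step is at most $\delta\|u_{\mathcal D}\|^2$. By Cauchy–Schwarz, the left side of (6) is at most

$$
J\delta\sum_{\mathcal D}\|u_{\mathcal D}\|^2\le J^2\delta\|u\|^2 .
$$

Let $M_s=(I-P_s)A_s(I-P_s)$. By (6), $\sum_sM_s^2\preceq J^2\delta I$. We use the inequality $\mathbb E\operatorname{tr}e^{S+X}\le\operatorname{tr}e^{S+\log\mathbb Ee^X}$, valid for a fixed symmetric $S$ and a random symmetric $X$ (Tropp, 2012, Corollary 3.3). Applied conditionally at each step, it shows that

$$
\operatorname{tr}\exp\Big(\lambda\sum_{r\le s}g_rM_r-\frac{\lambda^2}2\sum_{r\le s}M_r^2\Big)
$$

is a supermartingale starting at $d$. Therefore $\mathcal P(\lambda_{\max}(Z)\ge y)\le d\,e^{-\lambda y+\lambda^2J^2\delta/2}$ for $\lambda>0$. Take $y=2J\sqrt{\delta\log d}$ and $\lambda=y/(J^2\delta)$. ∎

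For a unit vector $v$ and $1\le t\le T$, define

$$
y_t=\sum_{s\in\text{block }t}g_sA_sP_sv,\qquad w_t=\xi+\sum_{s\in\text{block }t}\|A_sP_sv\|^2 .
$$

The output depends on all the $g_s$, so the next bounds must hold for all $v$ simultaneously.

**Lemma 3.** *With probability at least $1-Cd^{-1/10}$, the matrix $Z'=\sum_sg_sP_sA_sP_s$ has norm at most $\xi$, and for all unit $v$ and all $u$,*

$$
\|\Pi_{t-1}y_t\|\le\xi\quad(1\le t\le T),\qquad \sum_{t=1}^T\frac{\langle u,y_t\rangle^2}{w_t}\le\|u\|^2 .
$$

**Proof.** For $\omega=(t,j)\in[T]\times[K]$, let $X_{s,\omega}=A_se_j$ if $s$ is in block $t$ and $e_j$ is listed at step $s$. Otherwise let $X_{s,\omega}=0$. This vector is $\mathcal F_{s-1}$-measurable. Put $Y_\omega(s)=\sum_{r\le s}g_rX_{r,\omega}$ and $Y_\omega=Y_\omega(Tp)$. Then

$$
y_t=\sum_j\langle e_j,v\rangle Y_{(t,j)} .
$$

Consider the matrix $\Gamma$ with entries $\Gamma_{\omega\omega'}=\langle Y_\omega,Y_{\omega'}\rangle-\sum_s\langle X_{s,\omega},X_{s,\omega'}\rangle$. Each entry is a sum of three martingales:

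$$
\Gamma_{\omega\omega'}=\sum_s(g_s^2-1)\langle X_{s,\omega},X_{s,\omega'}\rangle+\sum_sg_s\langle Y_\omega(s-1),X_{s,\omega'}\rangle+\sum_sg_s\langle Y_{\omega'}(s-1),X_{s,\omega}\rangle .
$$

The first has second moment at most $8/d$, by (4) and $\|X_{s,\omega}\|^2\le2/d$.

For the second, write $Y_\omega(s-1)$ as a sum of at most $J$ increments $Y_\omega(\mathcal D)$ over dyadic time intervals. Cauchy–Schwarz and (4) give

$$
\sum_s\langle Y_\omega(s-1),X_{s,\omega'}\rangle^2\le\frac{2J}d\sum_{\mathcal D}\|Y_\omega(\mathcal D)\|^2 .
$$

Each dyadic level contributes at most $2$ to the expectation of the last sum, again by (4). The second martingale thus has second moment at most $4J^2/d$, and so does the third. Hence

$$
\mathbb E\|\Gamma\|_F^2\le CT^2K^2J^2/d .
$$

The projection $\Pi_{t-1}$ is determined before block $t$ and has rank at most $K$. So (4) also gives

$$
\mathbb E\sum_{t,j}\|\Pi_{t-1}Y_{(t,j)}\|^2\le\frac{2TK^2}d,\qquad \mathbb E\|Z'\|_F^2=\mathbb E\sum_s\|P_sA_sP_s\|_F^2\le\frac{2K^2}d .
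$$

These three expectations are at most $CT^4J^2d^{-1/2}=C\xi^2d^{-1/10}$. By Markov's inequality, all three random quantities are at most $\xi^2$ with the stated probability. This proves the bounds on $Z'$ and $\Pi_{t-1}y_t$.

Finally, apply $\|\Gamma\|\le\xi$ to the coefficient vector $(\lambda_t\langle e_j,v\rangle)_{t,j}$. For all real $\lambda_1,\dots,\lambda_T$, this gives

$$
\Big\|\sum_t\lambda_ty_t\Big\|^2\le\sum_t\lambda_t^2w_t .
$$

The matrix with columns $y_t/\sqrt{w_t}$ therefore has norm at most one, and so does its transpose. ∎

The last lemma is the dimension count. It holds on every sample path.

**Lemma 4.** *For every unit $v$ and $1\le t\le T$,*

$$
\langle v,\Sigma_{tp}v\rangle\le\sum_{l=0}^Ta_l\,\mathbf P(\nu_l\le t)+CT\sqrt\delta .
$$

**Proof.** For $\ell\ge1$, let $Q_\ell$ be the orthogonal projection of symmetric matrices onto the span of $G_1,\dots,G_{\ell p}$, and let $v_\ell=P_{\ell p}v$. For $\ell\le0$, let $Q_\ell=0$ and $v_\ell=0$. Put $u_\ell=v-v_\ell$. For any orthonormal basis $(z_i)$ of $\mathbb R^d$, any $u$ and any $\ell\ge1$,

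$$
\langle u,\Sigma_{\ell p}u\rangle=\frac1d\sum_{i=1}^d\|Q_\ell(z_i\odot u)\|_F^2 . \tag{7}
$$

We will choose a basis and integers $\ell_i\le t$ such that

$$
\frac1d\sum_i\|Q_t(z_i\odot u_{\ell_i})\|_F^2\le CT^2\delta . \tag{8}
$$

*Batched or fully adaptive case.* Take $\ell_i=t+1-\lceil i/p\rceil$. Choose $z_d,z_{d-1},\dots,z_1$ in that order. We require $z_i$ to be orthogonal to the $d-i$ vectors already chosen, and to satisfy

$$
\langle G_s,z_i\odot u_{\ell_i}\rangle=0\qquad\text{for }\max(\ell_i,0)\,p<s\le tp .
$$

The latter are at most $(\lceil i/p\rceil-1)p\le i-1$ homogeneous linear equations, so a unit solution exists. Then $Q_t(z_i\odot u_{\ell_i})=Q_{\ell_i}(z_i\odot u_{\ell_i})$. Group the indices by the value of $\ell_i$. By (7) and (5), the left side of (8) is at most

$$
\sum_{\ell=1}^t\langle u_\ell,\Sigma_{\ell p}u_\ell\rangle\le T\delta .
$$

*Scheduled case.* Let $\ell_i$ be the last round up to $t$ in which coordinate $i$ was sampled, or $0$ if there is none. For each $\ell$, choose an orthonormal basis $(z_i)_{i:\ell_i=\ell}$ of $\operatorname{span}\{\mathbf 1_i:\ell_i=\ell\}$ in which all but at most $T$ vectors are orthogonal to every query point.

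Let $z_i$ be one of these non-exceptional vectors. A query in round $r\le t$ at the point $x$ is a multiple of $\mathbf 1_j\odot x$ with $j\in\mathcal I_r$. By (3), the inner product of this matrix with $z_i\odot u_{\ell_i}$ is $\langle z_i,\mathbf 1_j\rangle\langle u_{\ell_i},x\rangle$. The first factor vanishes if $r>\ell_i$, and the second vanishes if $r\le\ell_i$. Hence $Q_t(z_i\odot u_{\ell_i})=0$. The exceptional vectors contribute at most $2T(T+1)/d$, which proves (8).

*Conclusion.* By (3) and Bessel's inequality,

$$
\frac1d\sum_i\|z_i\odot v_{\ell_i}\|_F^2\le\frac1d\sum_i\|v_{\ell_i}\|^2+\frac Td .
$$

Apply (7) to $v$, split $v=v_{\ell_i}+u_{\ell_i}$ in the $i$-th term, and use (8) and the triangle inequality. This gives

$$
\langle v,\Sigma_{tp}v\rangle\le\frac1d\sum_i\|v_{\ell_i}\|^2+CT\sqrt\delta .
$$

In the scheduled and batched cases, $\|v_{\ell_i}\|^2=\sum_{l<\ell_i}a_l$, and the fraction of indices with $l<\ell_i$ is $\mathbf P(\nu_l\le t)$. In the fully adaptive case, $\|v_{\ell_i}\|^2\le\sum_{l\le\ell_i}a_l$, and the fraction with $l\le\ell_i$ is $\mathbf P(\nu_l\le t)$. ∎

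### A.2. Main proof

**Proposition 5.** *Fix $q\in(0,1]$ and $1\ge\gamma_0\ge\dots\ge\gamma_T\ge1/2$, with $\gamma_t=0$ for $t>T$. Suppose the algorithm outputs a unit vector $v$. With probability at least $1-Cd^{-1/10}$,*

$$
\sqrt q\,\langle v,Wv\rangle\le\sum_{t=1}^T\frac{a_t}{\gamma_t}+q\sum_{t=0}^Ta_t\,\mathbf E\gamma_{\nu_t}+CT^2d^{-1/11}. \tag{9}
$$

**Proof.** Given $\mathcal F_{Tp}$, the number $\langle v,(W-\widehat W)v\rangle$ is centered with variance at most $2/d$. It is therefore at most $d^{-1/4}$, except with probability $2d^{-1/2}$. We work on this event and on the events of Lemmas 2 and 3.

*First part.* The identity $A=AP+PA-PAP+(I-P)A(I-P)$ gives

$$
\langle v,\widehat Wv\rangle=2\sum_t\langle v,y_t\rangle-\langle v,Z'v\rangle+\langle v,Zv\rangle .
$$

The last two terms contribute at most $\xi+2J\sqrt{\delta\log d}$. With $\beta_t=\langle v,y_t\rangle^2/w_t$, the arithmetic-geometric mean inequality gives

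$$
2\sqrt q\sum_t\langle v,y_t\rangle\le\sum_t\frac{\beta_t}{\gamma_t}+q\sum_t\gamma_tw_t . \tag{10}
$$

*Second part.* Fix $t\ge1$ and split $v=(I-\Pi_{t-1})v+\Pi_{t-1}v$. For $l\ge t$ we have $|\langle\Pi_{t-1}v,y_l\rangle|\le\xi$ and $w_l\ge\xi$. Lemma 3 and the triangle inequality then give

$$
\sum_{l\ge t}\beta_l\le\Big(\|(I-\Pi_{t-1})v\|+\sqrt{T\xi}\Big)^2\le\sum_{l\ge t}a_l+C\sqrt{T\xi},
$$

where we used $T\xi\le C$. The weights $1/\gamma_t$ are nondecreasing and at most $2$. Summation by parts yields

$$
\sum_{t=1}^T\frac{\beta_t}{\gamma_t}\le\sum_{t=1}^T\frac{a_t}{\gamma_t}+C\sqrt{T\xi}.
$$

*Last part.* By (4), (6) and Cauchy–Schwarz,

$$
\sum_s\big|\|A_sP_sv\|^2-\|A_sv\|^2\big|\le CJ\sqrt\delta .
$$

Summing by parts and then applying Lemma 4,

$$
\begin{aligned}
\sum_{t=1}^T\gamma_tw_t&\le\sum_{t=1}^T(\gamma_t-\gamma_{t+1})\langle v,\Sigma_{tp}v\rangle+T\xi+CJ\sqrt\delta\\
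&\le\sum_{l=0}^Ta_l\,\mathbf E\gamma_{\nu_l}+T\xi+C(J+T)\sqrt\delta .
\end{aligned}
$$

Insert both bounds into (10). Every error term is at most $CT^2d^{-1/11}$. ∎

Call $(\varepsilon_t)$ a *subsolution* if it is nonnegative and nondecreasing, equals $1$ for $t>T$, and satisfies $\varepsilon_t\le\varphi(\mathbf E\varepsilon_{\nu_t})$ for $0\le t\le T$.

**Proposition 6.** *Let $q<1$ and $d\ge(1-q)^{-16}$, and let $(\varepsilon_t)$ be a subsolution. With probability at least $1-Cd^{-1/10}$, the output $x$ satisfies*

$$
h(x)\ge\varepsilon_0-C(1-q)^{-4}T^2d^{-1/11}.
$$

*The same holds with $\mathcal M$ replaced by $\mathbb R^d$.*

**Proof.** For $\gamma_t=1-\varepsilon_t$, the subsolution inequality reads

$$
\frac1{\gamma_t}+q\,\mathbf E\gamma_{\nu_t}\le1+q\qquad(0\le t\le T). \tag{11}
$$

In particular $\gamma_T\ge1/2$. Apply Proposition 5 to $v=x/\|x\|$, taking $v=b$ if $x=0$. Subtracting (9) from $1+q=(1+q)\sum_ta_t$ and using (11),

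$$
\langle v,Hv\rangle\ge\frac{a_0}{\gamma_0}-CT^2d^{-1/11}.
$$

Since $a_0\ge\langle b,v\rangle^2$,

$$
f(x)\ge\frac{\langle b,x\rangle^2}{\gamma_0}-2\langle b,x\rangle-CT^2d^{-1/11}\|x\|^2\ge-\gamma_0-CT^2d^{-1/11}\|x\|^2 .
$$

On the event of Lemma 1, either $f(x)>0$ or $\|x\|\le2/\lambda_{\min}(H)\le16(1-q)^{-2}$. In both cases $f(x)\ge-\gamma_0-C(1-q)^{-4}T^2d^{-1/11}$. Subtracting the minimum of $f$, as estimated in Lemma 1, completes the proof. ∎

## Appendix B. Proof of convergence for Algorithm 1

**Proposition 7.** *Fix $\kappa$, $\eta$ and $T$. As $d\to\infty$, uniformly over schedules, $h(x_T)-\varepsilon_0\to0$ in probability, and all iterates lie in $\mathcal M$ with probability tending to one.*

**Proof.** We write $\approx$ when the difference tends to zero in norm, in probability and uniformly over schedules. Let $D_{l,t}$ be the projection onto the coordinates whose first sampling after round $l$ occurs in round $t$. Its rank is $d\pi_{l,t}$. Define

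$$
\sigma_0=\gamma_0^2,\qquad\sigma_t=q\gamma_t^2\sum_{l<t}\pi_{l,t}\sigma_l .
$$

Since $\gamma_t\ge1/2$ and $\pi_{t-1,t}\ge\eta$, the $\sigma_t$ are bounded away from zero. Also $\sum_t\sigma_t\le1+q\sum_t\sigma_t$, so $\sum_t\sigma_t\le1/(1-q)$.

We show by induction that there are independent vectors $\zeta_t\sim\mathcal N(0,I/d)$ such that

$$
\Delta_t\approx\sqrt q\,\gamma_t\sum_{l<t}\sqrt{\sigma_l}\,D_{l,t}\zeta_l\qquad(t\ge1), \tag{12}
$$

$$
W\Delta_t\approx\sqrt{\sigma_t}\,\zeta_t+\sqrt q\,\gamma_t\sum_{l<t}\pi_{l,t}\Delta_l\qquad(t\ge0). \tag{13}
$$

**Initialization.** For $t=0$, (13) holds because $Wb$ is Gaussian with covariance $(I+bb^\top)/d$.

**Induction.** Assume both statements before round $t$. The bracket in line 2 of Algorithm 1 equals $\sqrt qWx_{t-1}-z_{t-1}$. By (13), line 4 and (12),

$$
\sqrt qWx_{t-1}-z_{t-1}\approx\sqrt q\sum_{l<t}\sqrt{\sigma_l}\Big(I-\sum_{l<j<t}D_{l,j}\Big)\zeta_l .
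$$

Since $D_t(I-\sum_{l<j<t}D_{l,j})=D_{l,t}$, this proves (12).

For fixed $l$, the projections $D_{l,t}$ have disjoint supports. The law of large numbers therefore gives, for $l<t$,

$$
\|\Delta_t\|^2\approx\sigma_t,\qquad\langle\Delta_t,\Delta_l\rangle\approx0,\qquad\langle\Delta_t,\zeta_l\rangle\approx\sqrt q\,\gamma_t\pi_{l,t}\sqrt{\sigma_l}.
$$

By the symmetry of $W$ and (13) at index $l$,

$$
\langle\Delta_l,W\Delta_t\rangle\approx\sqrt q\,\gamma_t\pi_{l,t}\sigma_l . \tag{14}
$$

Let $\widehat\Delta_0,\dots,\widehat\Delta_t$ be the Gram–Schmidt orthonormalization of the increments, so that $\widehat\Delta_l\approx\Delta_l/\sqrt{\sigma_l}$. The vector $\widehat\Delta_t$ is determined by $W\widehat\Delta_0,\dots,W\widehat\Delta_{t-1}$. Given these products, the compression of $W$ to the orthogonal complement of $\widehat\Delta_0,\dots,\widehat\Delta_{t-1}$ keeps its original Gaussian law.

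Consequently, $\langle\widehat\Delta_t,W\widehat\Delta_t\rangle\approx0$. The part of $W\widehat\Delta_t$ orthogonal to $\widehat\Delta_0,\dots,\widehat\Delta_t$ is the projection of a fresh vector $\zeta_t\sim\mathcal N(0,I/d)$, on an enlarged probability space. Removing these $t+1$ directions changes $\zeta_t$ by a vanishing amount. The remaining components are given by (14). Since $\|W\|\le3$ with probability tending to one, (13) follows.

**Conclusion.** We have $\|x_t\|^2\approx\sum_{l\le t}\sigma_l\le1/(1-q)$, so the iterates are feasible with probability tending to one. Also $\langle b,x_T\rangle\approx\gamma_0$. By (14), $\sqrt q\langle x_T,Wx_T\rangle\approx2S$, where

$$
S=q\sum_{l<t}\gamma_t\pi_{l,t}\sigma_l=q\sum_{l=0}^T\sigma_l\,\mathbf E\gamma_{\nu_l}=\sum_{t=1}^T\frac{\sigma_t}{\gamma_t}.
$$

Recursion (2) says that (11) holds with equality. Using each of the last two expressions for $S$ once,

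$$
f(x_T)\approx(1+q)\sum_t\sigma_t-2S-2\gamma_0=\frac{\sigma_0}{\gamma_0}-2\gamma_0=-\gamma_0 .
$$

By Lemma 1, $h(x_T)\approx1-\gamma_0=\varepsilon_0$. ∎

## Appendix C. Proofs of the theorems and corollaries

### C.1. Solving the recursion

**Lemma 8.** *Let $\tau$ take values in $\{0,\dots,n\}$, with $n\ge1$ and $\mathbf E\tau\ge n/2$. Let $\theta\in(0,1)$ solve $q\mathbf E\theta^{-\tau}=1$. Then $\theta^n\ge q^2$, and for $\nu_t=t+\tau$ there is a subsolution with $\varepsilon_0\ge c_q\theta^T$.*

**Proof.** Jensen's inequality gives $\theta^{-n/2}\le\theta^{-\mathbf E\tau}\le1/q$, which is the first claim. It also gives $\mathbf E\theta^{-2\tau}\ge q^{-2}$.

Let $\psi(u)=c_q(u+u^2)$. Set $\varepsilon_t=\psi(\theta^{T-t})$ for $t\le T$ and $\varepsilon_t=1$ afterwards. This sequence is nondecreasing. For $T<t\le T+n$ we have $\psi(\theta^{T-t})\le2c_qq^{-4}\le1$. Hence, for $t\le T$ and $u=\theta^{T-t}\le1$,

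$$
q\,\mathbf E\varepsilon_{\nu_t}\ge q\,\mathbf E\psi(u\theta^{-\tau})\ge c_q(u+u^2/q)\ge\psi(u)+c_q(1-q)u^2 .
$$

Since $\psi(u)\le2c_qu\le1/2$ and $8c_q\le1-q$,

$$
\frac{\psi(u)}{1-\psi(u)}\le\psi(u)+8c_q^2u^2\le\psi(u)+c_q(1-q)u^2 .
$$

Thus $\varepsilon_t/(1-\varepsilon_t)\le q\mathbf E\varepsilon_{\nu_t}$, which is equivalent to $\varepsilon_t\le\varphi(\mathbf E\varepsilon_{\nu_t})$. ∎

We apply this to fully adaptive algorithms with $p=\lfloor d/n\rfloor$ and $n\ge2$. The waiting time $\lceil i/p\rceil-1$ stochastically dominates the uniform law on $\{0,\dots,n-1\}$. Subsolutions are nondecreasing, so a subsolution for this uniform law is also one for the true waiting time.

Under the size assumptions of Appendix A, Proposition 6 then gives, with probability at least $1-Cd^{-1/10}$,

$$
h(x)\ge c_q\theta_n^T-C(1-q)^{-4}T^2d^{-1/11},\qquad\text{where}\quad\frac qn\sum_{j=0}^{n-1}\theta_n^{-j}=1. \tag{15}
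$$

Lemma 8 also gives $\theta_2\ge q^2$.

### C.2. Main results

**Proof of Theorem 2.1.** For each coordinate, $t<\nu_t\le\nu_{t+1}$ when $t<T$. Backward induction shows that the sequence (2) is nondecreasing, so it is a subsolution. Proposition 6 gives the lower bound and Proposition 7 the upper bound. ∎

**Proof of Corollary 2.2.** The fraction of coordinates with any given sampling pattern converges in probability to its value for independent Bernoulli$(\eta)$ sampling. In this limit, $u_t=\mathbf E\varepsilon_{\nu_{T-t}}$ satisfies the stated recursion and $\varepsilon_0=\varphi(u_T)$.

Let $\theta=1-\eta(1-q)$, so that $\theta\ge q$. The inequality $\varphi(u)\le qu$ gives the upper bound. For the lower bound,

$$
\frac\theta{u_t}=\frac1{u_{t-1}}+\frac{\eta q^2}{\theta+(1-\eta)qu_{t-1}}\le\frac1{u_{t-1}}+\eta q .
$$

Multiply by $\theta^{t-1}$ and sum over $t$. This gives $\theta^T/u_T\le1+\eta q/(1-\theta)=1/(1-q)$. Finally, $\varphi(u_T)\ge qu_T/2$. ∎

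**Proof of Theorem 3.1.** Up to the horizon, the waiting time of the cyclic schedule has the law of $\lceil i/p\rceil$. This is the law used for batched algorithms in Appendix A. Propositions 6 and 7 therefore give the same value $\varepsilon_0$, which tends to $\mathcal E_T$ as $d\to\infty$.

The bound $\mathcal E_t\le\theta^t$ holds for $t<0$ and extends by induction, using $\varphi(u)\le qu$.

For the lower bound, let $n=\lceil1/\eta\rceil$. The law of $\tau$ puts equal mass on $1,\dots,n-1$ and the rest on $n$, so $\mathbf E\tau\ge n/2$. Since $\tau\ge1$, backward induction shows that the solution of (2) dominates every subsolution. Lemma 8 then gives $\mathcal E_T\ge c_q\theta^T$. ∎

**Proof of Theorem 3.2.** Fix $n\ge2$. For large $d$, the $kd$ measurements fit in $T=\lceil kn\rceil+1$ blocks of size $\lfloor d/n\rfloor$. Write $\theta_n=e^{-r_n/n}$ in (15), so that

$$
\frac1n\sum_{j=0}^{n-1}e^{r_nj/n}=\frac1q .
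$$

As a function of $r_n$, the left side is an increasing Riemann sum for $\int_0^1e^{ru}\,du=(e^r-1)/r$. Hence $r_n\to R$ and $\theta_n^T\to e^{-Rk}$. Choose $n$ large and then let $d\to\infty$ in (15).

For the converse, apply Theorem 3.1 with $\eta=1/n$ and $T=\lfloor kn\rfloor-1$. For large $d$ this reads at most $kd$ coordinates. The same argument, now with $j=1,\dots,n$, shows that $\theta^T\to e^{-Rk}$. ∎

### C.3. Applications

In the three proofs below we take $p=\lfloor d/2\rfloor$. The hypotheses on $d$ ensure the size assumptions of Appendix A.

**Proof of Corollary 4.1.** Use (1) with parameter $\kappa/4$. On the event of Lemma 1, the condition number is at most $\kappa$ and $h(0)\le2$. Moreover, $q\ge1/9$, $\log(1/q)\le C/\sqrt\kappa$ and $c_q\ge c/\sqrt\kappa$.

Suppose the algorithm makes at most $c_1d\sqrt\kappa\log(1/\epsilon)$ measurements. They fit in $T\le3c_1\sqrt\kappa\log(1/\epsilon)+1$ blocks. For small $c_1$,

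$$
c_q\theta_2^T\ge c_qq^{2T}\ge c\,\kappa^{-1/2}\epsilon^{1/4}\ge4\epsilon ,
$$

where the last step holds when $\epsilon\kappa$ is below a small absolute constant. For $d\ge\epsilon^{-C}$, the error term in (15) is at most $\epsilon$. Thus, with probability at least $0.9$, the instance is admissible and $h(x)\ge3\epsilon>\epsilon h(0)$. This contradicts the assumed guarantee. ∎

**Proof of Corollary 4.2.** Take $T=\lceil m/p\rceil$, so that $2\le T\le4m/d$, and choose $\kappa$ so that $q=1-1/T$. Then (15) gives

$$
h(x)\ge\frac1{2048\,T}-CT^6d^{-1/11}\ge\frac1{4096\,T}
$$

for $m\le d^{1+c}$ and $d\ge C$. On the event of Lemma 1 we have $\|H\|\le8$. The squared diameter of $\mathcal M$ is $16dT$, so $C_f\le256\,dT$. Hence $h(x)\ge c\,C_f/(dT^2)$, and the claim follows from $T\le4m/d$. ∎

**Proof of Corollary 4.3.** Let $T=\lfloor(100\epsilon)^{-1/2}\rfloor$, and suppose the algorithm makes at most $Tp$ measurements. Apply Proposition 5 with $q=1$ and $\gamma_t=1-t/(8T^2)$ for $t\le T$. Since $\mathbf P(\nu_t=t)\le1/2$,

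$$
\mathbf E\gamma_{\nu_t}\le\gamma_t-\frac1{16T^2}.
$$

Also,

$$
\frac1{\gamma_t}+\gamma_t=2+\frac{(1-\gamma_t)^2}{\gamma_t}\le2+\frac1{56T^2}.
$$

The coefficient of each $a_t$ in (9) is therefore at most $2-1/(24T^2)\le2-4\epsilon$. For $d\ge\epsilon^{-C}$, with probability at least $0.9$, we have both $\langle v,Wv\rangle\le2-3\epsilon$ and, by the third claim of Lemma 1, $\lambda_{\max}(W)\ge2-\epsilon$. So more than $Tp\ge c\,d/\sqrt\epsilon$ measurements are needed. ∎
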